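# Differential Submodularity with the Quantifiers Swapped: The Greedy Guarantee in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian and Singer introduced differential submodularity to parallelize feature selection and experimental design. Their definition asks for one submodular function that bounds the marginal contributions of the objective at every base set. The bounds they derive for statistical objectives use a different function at each base set. The distinction matters, since regression can violate the first condition for every positive parameter. We ask whether the second, *local*, condition suffices for parallelization, and show that it does. For any constant local parameter $\alpha$, we obtain the greedy guarantee $1-e^{-\gamma}-\epsilon$ in $O(\log n)$ adaptive rounds, where $\gamma\ge\alpha$ is the submodularity ratio. This approximation is optimal, and the number of rounds is optimal up to a $\log\log n$ factor. The main tool is a sharp sampling theorem: deleting each element of a set with probability at most $\delta$, under arbitrary correlations, destroys at most a $7\delta^\alpha$ fraction of its value in expectation. When $\alpha$ tends to zero and $\gamma<1$ is fixed, we show that $n^{o(1)}$ rounds suffice if and only if $\alpha=n^{-o(1)}$.

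## 1 Introduction

Many statistical tasks amount to choosing $k$ of $n$ features or experiments to maximize a monotone set function $f$. If $f$ has submodularity ratio $\gamma$, the greedy algorithm gives a $1-e^{-\gamma}$ approximation [DK11], but takes $k$ sequential rounds. For submodular functions, $O(\log n)$ rounds give essentially the same guarantee [BRS19, EN19, FMZ19]. To extend this speedup to statistical objectives, Qian and Singer proposed the following condition. Write $f_S(A)=f(S\cup A)-f(S)$.

**Definition 1** ([QS19])**.** A function $f$ is *$\alpha$-differentially submodular* if there is a submodular $h$ such that $\alpha h_S(A)\le f_S(A)\le h_S(A)$ for all $S,A$.

The original formulation has a second submodular function as the lower bound, which can always be taken to be $\alpha h$. We call $h$ a *witness*. Qian and Singer state a $1-e^{-\alpha^2}-\epsilon$ guarantee with logarithmic adaptivity for their algorithm DASH. Its analysis compares marginals of the same witness at different base sets.

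**Regression need not have a witness.** Definition 1 implies $f_{S'}(a)\le f_S(a)/\alpha$ for $S\subseteq S'$. A feature that is useless alone must therefore remain useless. Suppressor variables violate this, even when the condition number is arbitrarily close to one (Appendix A.1).

**Regression does have a witness at each base set.** Theorem 6 of [QS19] bounds $f_S(A)$ on both sides by multiples of $\sum_{a\in A}f_S(a)$. This is a modular function of $A$, but it changes with $S$. Thus the algorithm is analyzed under "$\exists h\,\forall S$", while the applications are shown to satisfy "$\forall S\,\exists h$".

### 1.1 Local Differential Submodularity

We study the second order of quantifiers.

**Definition 2.** A function $f$ is *locally $\alpha$-differentially submodular*, for $\alpha\in(0,1]$, if for every $S$ there is a submodular function $h^S$ such that
$$\alpha\, h^S(A)\le f_S(A)\le h^S(A)\qquad\text{for all }A.$$

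This class is closed under sums. It contains the functions of Definition 1, as well as feature selection and Bayesian A-optimal design with any monotone submodular diversity term. Its members have submodularity ratio $\gamma\ge\alpha$, and $\gamma$ can be much larger than $\alpha$.

The witnesses at different sets need not be related. An element discarded for its low marginal contribution can therefore become valuable later, which defeats the usual filtering argument. *Can these functions still be maximized in few rounds?*

### 1.2 Main results

They can, with no loss in approximation relative to greedy. For $\gamma$-weakly submodular functions we obtain a $1-e^{-\gamma}-\epsilon$ approximation in the following numbers of rounds.

| Additional assumption | Rounds |
|---|---|
| Locally $\alpha$-differentially submodular | $O\big((14/\epsilon)^{1/\alpha}\epsilon^{-2}\log n\big)$ |
| The same, by a second algorithm | $\epsilon^{-3}(\alpha^{-1}\log n)^{O(\log\log n)}$ |
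| $\alpha$-differentially submodular | $O(\alpha^{-1}\epsilon^{-3}\log n)$ |
| Feature selection or A-optimal design with condition number $\kappa$, plus diversity | $O(\kappa\,\epsilon^{-3}\log n)$ |

In the last row $\gamma\ge1/\kappa$. The guarantee stated for feature selection in [QS19] is $1-e^{-1/\kappa^4}-\epsilon$.

We also prove two lower bounds, both valid under Definition 1. The ratio $1-e^{-\gamma}$ cannot be improved with polynomially many queries. Any constant approximation needs $\Omega(1/\alpha)$ rounds when $\alpha\ge n^{-1/10}$, even if $\gamma$ is close to one. Together with the second algorithm, this identifies $\alpha=n^{-o(1)}$ as the exact condition for subpolynomial adaptivity.

**Conceptual overview.** The submodularity ratio determines the achievable approximation, while differential submodularity controls how quickly it can be reached. The earlier parallel guarantees we know for non-submodular functions in the value oracle model restrict how far marginals can rise, or how far they can fall. Definition 2 restricts neither.

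**Technical overview.** Our algorithm never discards an element. It maintains a sampling distribution and raises the weights of elements with large expected marginal contribution. To converge quickly, it must clip these contributions, which in effect deletes some optimal elements in each round. Each element is clipped only rarely, but the deletions can be arbitrarily correlated. Applying a single witness to bound the damage loses a factor $\alpha$. Our sampling theorem avoids this loss through a recursion that repeatedly squares the deletion probability. For small $\alpha$, a second recursion removes the large marginals altogether.

**Paper organization.** Section 2 fixes notation. Section 3 proves the sampling theorem, Section 4 presents the algorithms, and Section 5 states the lower bounds. The appendices contain examples, related work and all remaining proofs.

## 2 Preliminaries

The ground set $N$ has $n\ge2$ elements, and $f:2^N\to\mathbb R_+$ is monotone with $f(\emptyset)=0$. Let $O$ maximize $f$ over sets of size at most $k$, and let $\mathtt{OPT}=f(O)>0$.

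**Weak submodularity.** We call $f$ *$\gamma$-weakly submodular*, for $\gamma\in(0,1]$, if $\sum_{a\in A}f_S(a)\ge\gamma f_S(A)$ whenever $|S|,|A|\le k$. Our hard instances satisfy this for sets of all sizes.

Nonnegative submodular functions are subadditive, so Definition 2 implies
$$\alpha\, f_S(A_1\cup\dots\cup A_j)\le\sum_{i=1}^j f_S(A_i)\qquad\text{for all }S,A_1,\dots,A_j.\tag{1}$$
This is the only consequence of Definition 2 that our algorithms use. Taking singletons shows that $f$ is $\alpha$-weakly submodular.

**Adaptivity.** In each round an algorithm submits a batch of value queries, chosen using the answers from earlier rounds [BS18]. Our batches have size polynomial in $n$ and the reciprocals of the parameters. The algorithms are given valid values of $\alpha$ and $\gamma$, and their guarantees hold in expectation.

**Random sets.** A random set is stored as a procedure for sampling it. In our algorithms, a union of random sets always means a union of independent samples. For a random set $R$, put
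$$f_R(A)=\mathbb E[f(R\cup A)-f(R)].$$
This function is monotone and inherits (1), and $(f_R)_{R'}=f_{R\cup R'}$. For a distribution $p$ on $N$, let $p[j]$ be the random set formed by $j$ independent draws from $p$.

## 3 Locally Differentially Submodular Functions are Robust to Deletions

**Definition 3.** For a set $B$ with $f(B)>0$ and for $\delta>0$, let
$$\Psi_B(\delta)=\sup_H\frac{\mathbb E[f(B)-f(B\setminus H)]}{f(B)},$$
where $H$ ranges over all random subsets of $B$ with $\Pr[a\in H]\le\delta$ for every $a$.

For submodular functions, the standard sampling argument gives $\Psi_B(\delta)\le\delta$ (cf. [FMV11, BFNS14]). Applying it to $h^\emptyset$ gives only $\Psi_B(\delta)\le1-\alpha(1-\delta)$, which does not vanish with $\delta$. Using all the witnesses gives a bound that does.

**Theorem 4.** *If $f$ is locally $\alpha$-differentially submodular, then $\Psi_B(\delta)\le7\delta^\alpha$ for all $B$ and $\delta$.*

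*Proof.* Scale so that $f(B)=1$. Write $\Psi=\Psi_B$ and $\Delta(H)=1-f(B\setminus H)$. The function $\Psi$ is nondecreasing, and $\Psi(\delta)\le\min\{1,|B|\delta\}$.

Let $H_1,H_2,\dots$ be independent copies of a random set admissible for $\delta$. Put $U_j=H_1\cup\dots\cup H_j$, and let $D_j$ consist of the elements lying in at least two of $H_1,\dots,H_j$. Define $u_j=\mathbb E\Delta(U_j)$ and $d_j=\mathbb E\Delta(D_j)$. A union bound over pairs gives $d_j\le\Psi(j^2\delta^2/2)$.

Fix $j\ge2$. Apply (1) with $S=B\setminus U_j$ and $A_i=H_i\setminus D_j$ for $i\le j$. The union of the $A_i$ is $U_j\setminus D_j$, so
$$\alpha\big(\Delta(U_j)-\Delta(D_j)\big)\le\sum_{i=1}^j\big(\Delta(U_j)-\Delta(U_j\setminus A_i)\big).$$
The set $U_j\setminus A_i$ is the union of the other $j-1$ copies. Taking expectations gives $\alpha(u_j-d_j)\le j(u_j-u_{j-1})$, that is,
$$u_{j-1}\le\Big(1-\frac\alpha j\Big)u_j+\frac\alpha j\,d_j.\tag{2}$$

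Let $\pi_j=\prod_{i=2}^j(1-\alpha/i)$, with $\pi_1=1$. Since $\sum_{i=2}^{j-1}1/i\ge\ln(j/2)$, we have $\pi_{j-1}\le(2/j)^\alpha$. Iterating (2), and using $\pi_ju_j\to0$, yields
$$u_1\le\sum_{j\ge2}(\pi_{j-1}-\pi_j)\,d_j.$$
The coefficients form the law of an integer $I\ge2$ with $\Pr[I\ge j]\le(2/j)^\alpha$. Thus $I$ is stochastically dominated by $2e^{X/\alpha}$, where $X$ is exponential with mean one. Taking the supremum over the law of $H_1$, we obtain
$$\Psi(\delta)\le\mathbb E\,\Psi\big(2e^{2X/\alpha}\delta^2\big).\tag{3}$$

Set $\psi(y)=\Psi(e^{-y/\alpha}/2)$ for $y\in\mathbb R$. Then (3) reads $\psi(y)\le\mathbb E\,\psi(2(y-X))$. For independent copies $X_0,X_1,\dots$ of $X$, induction gives
$$\psi(y)\le\mathbb E\,\psi\Big(2^t\Big(y-\sum_{i<t}2^{-i}X_i\Big)\Big).$$
On the event $\sum_{i\ge0}2^{-i}X_i<y$, the argument on the right tends to $+\infty$, where $\psi$ tends to zero. Since $\psi\le1$, letting $t\to\infty$ gives
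$$\psi(y)\le\Pr\Big[X_0\ge y-\sum_{i\ge1}2^{-i}X_i\Big]\le e^{-y}\prod_{i\ge1}\mathbb E\,e^{2^{-i}X_i}=e^{-y}\prod_{i\ge1}\frac1{1-2^{-i}}<3.5\,e^{-y}.$$
Substituting $e^{-y}=(2\delta)^\alpha\le2\delta^\alpha$ completes the proof. ∎

For every $\alpha$, the bound is tight up to the constant $7$ (Appendix A.2).

### 3.1 Linear deletion bounds for statistical objectives

With a single witness, the loss is linear in $\delta$.

**Proposition 5.** *If $f$ is $\alpha$-differentially submodular, then $\Psi_B(\delta)\le\delta/\alpha$.*

The statistical objectives also admit a linear bound.

**Feature selection.** Let $\ell:\mathbb R^n\to\mathbb R$ be $m$-strongly concave and $M$-smooth, with $\ell(0)=0$. The objective is $\max\{\ell(w):\operatorname{supp}(w)\subseteq S\}$, and its condition number is $M/m$.

**Bayesian A-optimal design.** For $\mathbf X\in\mathbb R^{d\times n}$, the objective is $\operatorname{Tr}(\beta^{-2}\mathbf I)-\operatorname{Tr}\big((\beta^2\mathbf I+\sigma^{-2}\mathbf X_S\mathbf X_S^\top)^{-1}\big)$. We take its condition number to be $1+\|\mathbf X\|^2/(\beta\sigma)^2$.

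**Proposition 6.** *Let $f$ be a sum of such objectives, each with condition number at most $\kappa$, and of a normalized monotone submodular function. Then $f$ is locally $(1/\kappa)$-differentially submodular and $\Psi_B(\delta)\le\kappa\delta$.*

*If strong concavity and smoothness hold only on coordinate subspaces of dimension at most $2k$, then $f$ is still $(1/\kappa)$-weakly submodular and $\Psi_O(\delta)\le\kappa\delta$.*

Both propositions are proved in Appendix C.

## 4 The Algorithm

Fix $\epsilon\in(0,1)$ and put $\eta=\epsilon/20$. We assume a value $V\in[\mathtt{OPT}/2,\mathtt{OPT}]$, and estimate expected marginals to additive error $\xi=\eta V/k$. Appendix D.1 explains how to obtain both.

The algorithm takes a sample length $k'\le k$ and a clipping level $\theta$. With $q=1-\gamma/k$, define a random length $J\in\{0,\dots,k'-1\}$ by
$$\Pr[J=j]=\frac{q^{k'-1-j}}Z,\qquad Z=\sum_{j<k'}q^j.$$

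> **Algorithm 1:** REWEIGHT$(k',\theta)$
>
> 1. Set $w(a)=1$ for all $a\in N$, and $T=\lceil\theta k\ln n/(\eta^2V)\rceil$.
> 2. For $t=1,\dots,T$:
>    - (a) Set $p_t=w/\|w\|_1$ and $P_t=p_t[J]$.
>    - (b) Set $Q_t=\emptyset$. (Section 4.1 changes this step.)
>    - (c) In one round, estimate $g_t(a)=f_{P_t\cup Q_t}(a)$ by $\hat g_t(a)\ge0$ for every $a$.
>    - (d) Multiply each $w(a)$ by $1+\eta\min\{\hat g_t(a),\theta\}/\theta$.
> 3. Choose $t$ uniformly and return a sample of $p_t[k']\cup Q_t$.

**Algorithm overview.** Only the weights pass from one round to the next. Each round measures all marginal contributions to a fresh sample and shifts the distribution toward the elements that add the most. The law of $J$ is chosen so that the usual greedy recurrence telescopes when averaged over sample lengths.

**Algorithm analysis.** The loss from clipping is controlled by $\Psi_O$.

**Theorem 7.** *Let $f$ be $\gamma$-weakly submodular and $\delta\in(0,1)$. With $k'=k$ and $\theta=8V/(\delta k)$, REWEIGHT uses $O(\delta^{-1}\epsilon^{-2}\log n)$ rounds and returns a set $S$ with $|S|\le k$ and*
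$$\mathbb Ef(S)\ge\Big((1-e^{-\gamma})\big(1-\Psi_O(\delta)\big)-\frac\epsilon2\Big)\mathtt{OPT}.$$

The proof, in Appendix D, has two parts. Each element is clipped in at most a $\delta$ fraction of the rounds. The output achieves the greedy guarantee relative to the average value of the unclipped part of $O$.

Choosing $\delta$ so that $\Psi_O(\delta)\le\epsilon/2$ gives our main result.

**Corollary 8.** *For $\gamma$-weakly submodular $f$, a $1-e^{-\gamma}-\epsilon$ approximation can be found in*

1. *$O((14/\epsilon)^{1/\alpha}\epsilon^{-2}\log n)$ rounds if $f$ is locally $\alpha$-differentially submodular;*
2. *$O(\alpha^{-1}\epsilon^{-3}\log n)$ rounds if $f$ is $\alpha$-differentially submodular;*
3. *$O(\kappa\epsilon^{-3}\log n)$ rounds in either setting of Proposition 6.*

Part 3 needs an oracle only for the sum $f$. For feature selection alone, taking the $k$ largest coordinates of $|\nabla\ell(0)|$ already gives a $1/\kappa$ approximation, by (4) below. Part 3 is of interest when a diversity term is present, or when $\gamma$ is well above $1/\kappa$.

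### 4.1 Small values of $\alpha$

Because Theorem 4 is tight, bounding the clipping loss by $\Psi_O$ forces an exponential dependence on $1/\alpha$. We avoid it by choosing $Q_t$ to be a small random set after which no large expected marginal remains.

**Theorem 9.** *Let $f$ be $\gamma$-weakly submodular and locally $\alpha$-differentially submodular. For a value $C=\Theta(\alpha^{-2}\log n)$, a $1-e^{-\gamma}-\epsilon$ approximation can be found in*
$$\epsilon^{-3}\,C^{O(\log(2+\log_Ck))}$$
*rounds. For fixed $\epsilon$, this is $n^{o(1)}$ whenever $\alpha=n^{-o(1)}$.*

The proof is in Appendix E. It maintains a bound of the form $f_R(A)\le\lambda(s+|A|)$ and reduces $s$ at the cost of increasing $\lambda$. Applying such a reduction twice squares both the gain and the cost. An inner reweighting loop then restores the original cost while keeping most of the gain.

## 5 Lower Bounds

Submodular functions belong to all the classes above, and already require $\Omega(\log n/\log\log n)$ rounds for a constant approximation [BS18]. The next two theorems, proved in Appendix F, address the dependence on $\gamma$ and $\alpha$. They apply to randomized algorithms making polynomially many queries.

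**Theorem 10.** *Fix $\gamma\in(0,1)$ and $\epsilon>0$. No algorithm gives a $1-e^{-\gamma}+\epsilon$ approximation for all $\gamma$-differentially submodular functions.*

These functions are $\gamma$-weakly submodular and satisfy both definitions for every $\alpha\le\gamma$. In particular, the optimal ratio in terms of $\alpha$ alone is $1-e^{-\alpha}$ under either order of quantifiers.

**Theorem 11.** *Fix $\gamma\in(0,1)$. For large $n$ and $\alpha\ge n^{-1/10}$, an algorithm with fewer than $r$ rounds has approximation ratio at most $10\alpha r$ on some function that is both $\gamma$-weakly submodular and $\alpha$-differentially submodular.*

Theorems 9 and 11 give the threshold.

**Corollary 12.** *Fix $\gamma\in(0,1)$ and $0<\epsilon<1-e^{-\gamma}$. The $\gamma$-weakly submodular, locally $\alpha(n)$-differentially submodular functions admit a $1-e^{-\gamma}-\epsilon$ approximation in $n^{o(1)}$ rounds if and only if $\alpha(n)=n^{-o(1)}$.*

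Under Definition 1, for such $\gamma,\epsilon$ and $\alpha\ge n^{-1/10}$, the number of rounds is thus $1/\alpha$ up to a factor $O(\log n)$. Under Definition 2, we have not determined whether $\operatorname{poly}(\alpha^{-1}\log n)$ rounds suffice.

## A Motivating Examples

### A.1 Regression need not be differentially submodular

Take the response $e_1$ and the features $x_1=e_2$ and $x_2=\sqrt{1-c^2}\,e_1+c\,e_2$, with $0<c<1$. The explained variance satisfies $f(\{1\})=0$, $f(\{2\})=1-c^2$ and $f(\{1,2\})=1$. A witness with $\alpha>0$ would give
$$c^2=f_{\{2\}}(1)\le h_{\{2\}}(1)\le h_\emptyset(1)\le f(\{1\})/\alpha=0.$$
The condition number is $(1+c)/(1-c)$, which tends to one as $c\to0$. Corollary 7 of [QS19] must therefore be read in the local sense. The case $c=1/\sqrt2$ is Example 3.2 of [TW22], where it rules out element-wise relaxations of submodularity.

### A.2 The sampling theorem is tight

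Let $f(S)=1-(1-|S|/n)^\alpha$. For $u=n-|S|>0$ and $x=|A\setminus S|/u$,
$$f_S(A)=(u/n)^\alpha\big(1-(1-x)^\alpha\big).$$
Since $\alpha x\le1-(1-x)^\alpha\le x$, the modular function $(u/n)^\alpha x$ is a local witness. When $\delta n$ is an integer, deleting a uniformly random set of that size from $N$ loses exactly $\delta^\alpha$.

## B Related Notions and Techniques

Horel and Singer [HS16] impose the inequality of Definition 2 only at $S=\emptyset$. They show that even a small constant error then rules out a constant approximation with polynomially many queries. Gupta et al. [GPB18] compare all marginals with those of one submodular function, which is Definition 1 after rescaling.

Thiery and Ward [TW22] bound the sum of single-element removal losses by a multiple of the joint loss. They show that this multiple can grow polynomially for weakly submodular functions. In Appendix A.2 it is at least $n^{1-\alpha}$, so their condition does not cover Definition 2.

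The guarantees for batch greedy, surveyed and sharpened in [NPA26], depend on a supermodularity ratio or a curvature. A submodular diversity term can make these parameters degenerate. Harshaw et al. [HFWK19] proved that $1-e^{-\gamma}$ is optimal for general weakly submodular functions. Theorem 10 establishes this within the smaller class of Definition 1.

Several ingredients of our proofs are known. Lemma 13 is the standard multiplicative weights bound [AHK12]. Regret minimization appears in parallel submodular optimization in [CQ19, EN26]. The exponential weighting of sample lengths follows the non-oblivious potentials of [FW14, Z+22]. Theorem 10 uses the symmetry gap method [V13], and Theorem 11 smooths and discretizes Nemirovski's construction [N94]. To our knowledge, Theorem 4, its use to justify clipping, and the recursion of Appendix E are new.

## C Missing Proofs from Section 3

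### C.1 Proof of Proposition 5

Normalize $h(\emptyset)=0$. The witness is monotone because $h_S\ge f_S\ge0$. Order $B$, and let $\mu(a)\ge0$ be the marginal contribution under $h$ of $a$ to its predecessors. Then $\sum_{a\in B}\mu(a)=h(B)\le f(B)/\alpha$. Submodularity gives $h(B\setminus H)\ge\sum_{a\in B\setminus H}\mu(a)$. Hence
$$f(B)-f(B\setminus H)\le h(B)-h(B\setminus H)\le\sum_{a\in H}\mu(a).$$
Taking expectations proves the claim. ∎

### C.2 Proof of Proposition 6

All the asserted inequalities are preserved by sums. They hold for the submodular term, by Proposition 5 with $\alpha=1$.

For feature selection, let $w^{(S)}$ be the maximizer supported in $S$, and let $z=\nabla\ell(w^{(S)})$. Then $z$ vanishes on $S$. For $v$ supported in $S\cup A$,
$$\langle z,v\rangle-\tfrac M2\|v\|^2\le\ell(w^{(S)}+v)-\ell(w^{(S)})\le\langle z,v\rangle-\tfrac m2\|v\|^2.$$
Maximizing over $v$ gives the bounds used in [EKDN18, QS19]:
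$$\frac{\|z_A\|^2}{2M}\le f_S(A)\le\frac{\|z_A\|^2}{2m}.\tag{4}$$
The right side is a modular local witness with parameter $m/M$.

Now put $w=w^{(B)}$. Since the gradient at $w$ vanishes on $B$,
$$f(B)-f(B\setminus H)\le\ell(w)-\ell(w-w_H)\le\tfrac M2\|w_H\|^2,\qquad f(B)=\ell(w)-\ell(0)\ge\tfrac m2\|w\|^2.$$
As $\mathbb E\|w_H\|^2\le\delta\|w\|^2$, the deletion bound follows. These arguments use only vectors supported in $S\cup A$ or in $B$, which proves the restricted statement.

For A-optimal design, let $G=\sigma^2\mathbf I+\beta^{-2}\mathbf X^\top\mathbf X$ and $b_i=\beta^{-2}\mathbf X^\top e_i$. By the Woodbury identity, the objective equals
$$\sum_{i=1}^d(b_i)_S^\top(G_{SS})^{-1}(b_i)_S=\sum_{i=1}^d\ \max_{\operatorname{supp}(w)\subseteq S}\big(2b_i^\top w-w^\top Gw\big).$$
Each summand is a feature selection objective with condition number at most $1+\|\mathbf X\|^2/(\beta\sigma)^2$. ∎

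## D Proof of Theorem 7

### D.1 Guessing and estimation

One round finds $v=\max_af(a)$, and $v\le\mathtt{OPT}\le kv/\gamma$. We run the algorithm in parallel for all $V=2^iv\le kv/\gamma$ with $i\ge0$, and use a final round to select the best output. A run that exceeds its stated bound on rounds or set sizes is stopped and returns $\emptyset$. It suffices to analyze a run with $V\in[\mathtt{OPT}/2,\mathtt{OPT}]$.

Every estimated quantity has the form $f_R(a)$, where $R$ can be sampled without queries. The sampled marginals lie in $[0,\mathtt{OPT}]$ for Theorem 7. They lie in $[0,nv/\alpha]$ for Theorem 9, by (1). By Hoeffding's inequality, polynomially many fresh samples per estimate make all estimates accurate to within $\xi$ with probability at least $1-\eta$. We assume this event below. Its failure costs at most $\eta\,\mathtt{OPT}$ in expectation.

### D.2 Lemmas leading to Theorem 7

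A *weight loop* with parameters $(\nu,\theta,T)$ starts from $w\equiv1$. In iteration $t\le T$, it sets $p_t=w/\|w\|_1$ and receives a nonnegative $\xi$-accurate estimate $\hat g_t$ of a vector $g_t\ge0$. It then multiplies each $w(a)$ by $1+\nu\min\{\hat g_t(a),\theta\}/\theta$. Write
$$\bar g(a)=\frac1T\sum_t\min\{g_t(a),\theta\},\qquad u=\frac1T\sum_t\langle p_t,g_t\rangle.$$

**Lemma 13.** *For $0<\nu\le1/2$ and every $a$, we have $(1-\nu)\bar g(a)\le u+\dfrac{\theta\ln n}{\nu T}+2\xi$.*

*Proof.* Let $x_t(a)=\min\{\hat g_t(a),\theta\}/\theta\in[0,1]$. The final weights satisfy
$$\exp\Big(\nu(1-\nu)\sum_tx_t(a)\Big)\le w(a)\le\|w\|_1\le n\exp\Big(\nu\sum_t\langle p_t,x_t\rangle\Big).$$
Take logarithms, multiply by $\theta/(\nu T)$, and use $\min\{g_t,\theta\}-\xi\le\theta x_t\le g_t+\xi$. ∎

The next lemma allows nonempty $Q_t$, so that it also applies in Appendix E.

**Lemma 14.** *Run REWEIGHT with $(1-\eta)k\le k'\le k$ and random sets $Q_t$ of size at most $k-k'$. Let $H_t=\{a\in O:g_t(a)>\theta\}$. Each element belongs to $H_t$ for at most a $4\,\mathtt{OPT}/(k\theta)$ fraction of the iterations. The expected value of the output is at least*
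$$\big(1-e^{-\gamma k'/k}\big)\,\Gamma-7\eta\,\mathtt{OPT},\qquad\text{where }\ \Gamma=\frac1T\sum_tf(O\setminus H_t).$$

*Proof.* Let $\phi_j=\frac1T\sum_t\mathbb Ef(p_t[j]\cup Q_t)$. This sequence is nondecreasing, and the output has expected value $\phi_{k'}\le\mathtt{OPT}$. Adding a draw from $p_t$ to $p_t[j]$ gives $p_t[j+1]$, and $Q_t$ is sampled independently of both. Therefore
$$u=\mathbb E[\phi_{J+1}-\phi_J].$$
Since $q^{k'-1}\ge1/e$, we have $Z\ge k'/e$, and so $u\le e\,\mathtt{OPT}/k'$. Lemma 13 and the choice of $T$ give $(1-\eta)\bar g(a)\le u+3\eta\,\mathtt{OPT}/k$. Using $\eta\le1/20$, we obtain in turn
$$\bar g(a)\le\frac{4\,\mathtt{OPT}}k\qquad\text{and}\qquad\bar g(a)\le u+\frac{7\eta\,\mathtt{OPT}}k.\tag{5}$$
Each iteration with $a\in H_t$ contributes $\theta/T$ to $\bar g(a)$. This proves the first claim.

Apply weak submodularity and monotonicity to each realization of $P_t\cup Q_t$ to get
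$$\sum_{a\in O}\min\{g_t(a),\theta\}\ge\sum_{a\in O\setminus H_t}g_t(a)\ge\gamma\big(f(O\setminus H_t)-\mathbb Ef(P_t\cup Q_t)\big).$$
Averaging over $t$ and using (5) gives $ku+\gamma\,\mathbb E\phi_J\ge\gamma\Gamma-7\eta\,\mathtt{OPT}$. The left side telescopes:
$$ku+\gamma\,\mathbb E\phi_J=k\,\mathbb E[\phi_{J+1}-q\phi_J]=\frac kZ\big(\phi_{k'}-q^{k'}\phi_0\big)\le\frac kZ\,\phi_{k'}.$$
Finally, $Z\le k$ and $\gamma Z/k=1-q^{k'}\ge1-e^{-\gamma k'/k}$. ∎

### D.3 Completing the proof

With $\theta=8V/(\delta k)$ we have $T=\lceil8\ln n/(\delta\eta^2)\rceil$. By Lemma 14, for a uniformly random $t$, the set $H_t$ contains each element with probability at most $\delta$. Hence $\Gamma\ge(1-\Psi_O(\delta))\mathtt{OPT}$. The additive loss, including estimation failures, is $8\eta\,\mathtt{OPT}\le\epsilon\,\mathtt{OPT}/2$. ∎

## E Proof of Theorem 9

Put $K=1/\alpha$ and $L=\lceil\log_2n\rceil$. Let $C$ be the least power of two that is at least $300K^2L$. Set $\rho_j=C^{2^j+2}$, so that $\rho_{j+1}=\rho_j^2/C^2$.

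Throughout, $F$ denotes a function $f_{R_0}$ for a random set $R_0$ that we can sample. In particular, $F$ satisfies (1). Call $F$ *$(s,\lambda)$-flat* if
$$F(A)\le\lambda(s+|A|)\qquad\text{for every }A\subseteq N.$$

### E.1 The flattening lemma

**Lemma 15.** *For each $0\le j\le L$ there is a procedure $\mathrm{FLATTEN}_j(F,s,\lambda)$ with the following property. Suppose $F$ is $(s,\lambda)$-flat, $s\in\{2^i:i\in\mathbb Z\}$ and $\lambda\ge\xi$. In at most $C^{3j+4}$ rounds, the procedure returns a random set $R$, always of size at most $(2j+1)s$, such that $F_R$ is $(s/\rho_j,C\lambda)$-flat.*

*Proof.* If $s\le1$, then $F(A)\le2\lambda|A|$ for all $A$, and we return $\emptyset$. Assume $s>1$ and proceed by induction on $j$.

**Base case.** Put $b=\max\{1,s/\rho_0\}$, which is an integer, and start with $R=\emptyset$. Run a weight loop with parameters $(1/2,16\lambda,64L)$ and
$$g_t(a)=F_{R\cup P_t}(a),\qquad P_t=p_t[I],$$
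where $I$ is uniform on $\{0,\dots,b-1\}$. Telescoping gives
$$b\,\langle p_t,g_t\rangle=\mathbb EF_R(p_t[b]).\tag{6}$$
Whenever $\langle p_t,\hat g_t\rangle\ge3\lambda$, replace $R$ by $R\cup p_t[b]$ and restart the loop. Return $R$ when a loop finishes without a restart.

Suppose $F_R$ is $(s',\lambda)$-flat just before a restart. By (6), $\mathbb EF_R(p_t[b])\ge2\lambda b$, so
$$F_{R\cup p_t[b]}(A)=\mathbb EF_R(p_t[b]\cup A)-\mathbb EF_R(p_t[b])\le\lambda(s'-b+|A|).$$
After $i$ restarts, $F_R$ is thus $(s-ib,\lambda)$-flat. Taking $A=\emptyset$ shows that $ib\le s$. Hence $|R|\le s$, and the number of rounds is at most $64L(\rho_0+1)\le C^4$.

In the final loop, $\langle p_t,g_t\rangle\le4\lambda$ for all $t$. Lemma 13 gives $\bar g(a)\le13\lambda$, so each $a$ has an iteration with $g_t(a)<16\lambda$. Partition a nonempty set $A$ into parts $A_t$ by assigning each element to such an iteration. Monotonicity, (6) and (1) give
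$$F_R(A_t)\le\mathbb EF_R(P_t)+F_{R\cup P_t}(A_t)\le4\lambda b+16K\lambda|A_t|.$$
Applying (1) again, and using $b\le s/\rho_0+|A|$,
$$F_R(A)\le256KL\lambda b+16K^2\lambda|A|\le C\lambda(s/\rho_0+|A|).$$

**From $j$ to $j+1\le L$.** Run a weight loop with $\nu=1/2$, $\theta=2C^2\lambda$ and $T=C^2L$. In iteration $t$, let $P_t=p_t[I]$ with $I$ uniform on $\{0,\dots,s-1\}$. Since $F_{P_t}(A)\le\lambda(2s+|A|)$, the function $F_{P_t}$ is $(s,2\lambda)$-flat. Compute
$$Q_t'=\mathrm{FLATTEN}_j(F_{P_t},\,s,\,2\lambda),\qquad Q_t''=\mathrm{FLATTEN}_j(F_{P_t\cup Q_t'},\,s/\rho_j,\,2C\lambda).$$
These calls act on averaged functions, so $P_t$, $Q_t'$ and $Q_t''$ are sampled independently. Put $R_t=P_t\cup Q_t'\cup Q_t''$ and $g_t(a)=F_{R_t}(a)$. By induction, $F_{R_t}$ is $(s/\rho_j^2,\theta)$-flat. Return the uniform mixture $R$ of $R_1,\dots,R_T$.

The number of rounds is at most $C^2L(2C^{3j+4}+1)\le C^{3j+7}$. Since $2j+1\le\rho_j$, we have $|Q_t'\cup Q_t''|\le(2j+2)s$, and so $|R|\le(2j+3)s$.

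It remains to prove flatness. Telescoping and the flatness of $F$ give
$$\langle p_t,g_t\rangle\le\frac1s\,\mathbb EF(p_t[s]\cup Q_t'\cup Q_t'')\le(2j+4)\lambda\le4L\lambda.$$
By Lemma 13, $\bar g(a)\le2(4L+4+2)\lambda\le20L\lambda$.

Given $A$, let $A^+=\{a\in A:g_t(a)>\theta\}$. Apply (1) to the parts $A^+$ and the singletons of $A\setminus A^+$, and bound $F_{R_t}(A^+)$ by flatness. This gives
$$F_{R_t}(A)\le K\Big(\frac{\theta s}{\rho_j^2}+\sum_{a\in A}\min\{g_t(a),\theta\}\Big).$$
Averaging over $t$, and using $2K\le C$ and $20KL\le C$,
$$F_R(A)\le\frac{2KC^2\lambda s}{\rho_j^2}+20KL\lambda|A|\le C\lambda\Big(\frac s{\rho_{j+1}}+|A|\Big).\qquad∎$$

### E.2 Completing the proof

Let $j\ge0$ be least with $\rho_j\ge k$. Then $j\le L$ and $j=O(\log(2+\log_Ck))$. Let $s$ be the largest power of two, possibly below one, with $(2L+1)s\le\eta k$. Set
$$\lambda=4KV/s,\qquad k'=k-\lfloor\eta k\rfloor,\qquad\theta=2C\lambda.$$
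Run REWEIGHT$(k',\theta)$ with $Q_t=\mathrm{FLATTEN}_j(f_{P_t},s,\lambda)$ in step 2(b).

To check the hypotheses of Lemma 15, note that $\lambda\ge\xi$. Splitting $A$ into sets of size at most $k$ and using (1) gives
$$f_{P_t}(A)\le\mathbb Ef(P_t\cup A)\le K(2+|A|/k)\,\mathtt{OPT}\le\lambda(s+|A|).$$
The lemma yields $|Q_t|\le\lfloor\eta k\rfloor$ and shows that $f_{P_t\cup Q_t}$ is $(1,C\lambda)$-flat. Thus $g_t(a)\le\theta$ for all $a$, and every $H_t$ in Lemma 14 is empty. Including estimation failures, the approximation ratio is at least
$$1-e^{-\gamma(1-\eta)}-8\eta\ge1-e^{-\gamma}-\epsilon.$$

Since $k/s\le6L/\eta$, we have $T=O(CKL^2\eta^{-3})=O(C^3\epsilon^{-3})$. The total number of rounds is $O(\epsilon^{-3}C^{3j+7})$. If $\alpha=n^{-o(1)}$, then $C=n^x$ with $x\to0$, and $C^{3j+7}=n^{O(x\log(2+1/x))}=n^{o(1)}$. ∎

## F Missing Proofs from Section 5

### F.1 Proof of Theorem 10

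Fix a small $\tau>0$. Let $\Phi:[0,1]\to[0,1]$ be concave, nondecreasing and twice continuously differentiable, with $\Phi(z)=z$ on $[0,1-2\tau]$ and $\Phi$ constant on $[1-\tau,1]$. Define
$$G(u,v)=\Phi\big(1-(1-u)e^{-v}\big),\qquad u\in[0,1],\ v\ge0.$$
Its first partial derivatives are bounded and nonnegative, and satisfy $G_v=(1-u)G_u$. Its second partial derivatives are bounded and nonpositive.

Let $n=k^2$ and $b=\lceil\sqrt k\rceil$, and let $B$ be a uniformly random set of size $k$. With $x=|S\cap B|$ and $y=|S\setminus B|$, put
$$f(S)=G\Big(\frac{(x-b)_+}k,\frac{\gamma(y+\min\{x,b\})}k\Big)+\frac{\tau|S|}k,\qquad h(S)=G\Big(\frac xk,\frac{\gamma y}k\Big)+\frac{\tau|S|}{\sqrt\gamma\,k}.$$
Both functions are monotone, and $h$ is submodular. For $a\notin S$, their marginals are as follows, up to a uniform error $O(b/k)$. Derivatives are evaluated at $(x/k,\gamma y/k)$.

| Case | $kf_S(a)$ | $kh_S(a)$ |
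|---|---|---|
| $a\notin B$ | $\gamma G_v+\tau$ | $\gamma G_v+\tau/\sqrt\gamma$ |
| $a\in B$, $x\ge b$ | $G_u+\tau$ | $G_u+\tau/\sqrt\gamma$ |
| $a\in B$, $x<b$ | $\gamma G_u+\tau$ | $G_u+\tau/\sqrt\gamma$ |

For large $k$, the strict inequalities $\sqrt\gamma\,\tau<\tau<\tau/\sqrt\gamma$ absorb the errors. Hence $\gamma h_S(a)\le f_S(a)\le h_S(a)$. Summing along a chain shows that $f$ is $\gamma$-differentially submodular.

Let $f^0(S)=\Phi(1-e^{-\gamma|S|/k})+\tau|S|/k$ and $c=1+\gamma^{-1}\ln(1/\tau)$. We have $f(S)=f^0(S)$ if $x\le b$. The same holds if $|S|\ge ck$, since both arguments of $\Phi$ are then at least $1-\tau$. For a fixed $S$ with $|S|<ck$,
$$\Pr[x>b]\le\binom{|S|}b\Big(\frac kn\Big)^b\le\frac{c^b}{b!}=n^{-\omega(1)}.$$

Fix the algorithm's random bits and run it on $f^0$. With probability $1-o(1)$, the functions $f$ and $f^0$ agree on all its queries and on its output. In that event the run on $f$ is identical, and its output has value at most $1-e^{-\gamma}+\tau$. Since $f(B)\ge1-2\tau$ for large $k$, a sufficiently small $\tau$ proves the theorem. ∎

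### F.2 Proof of Theorem 11

We may assume $\alpha r\le1/10$. Put $D=\lceil n^{1/4}\rceil$, $W=\lceil4D/\alpha\rceil$ and $k=2rW$. Then $k<W/\alpha=o(n)$. Let $B_1,\dots,B_r$ be uniformly random disjoint sets of size $2W$.

For $z\in\mathbb R^N$, write $z(A)=\sum_{a\in A}z_a$ and define
$$c_0(z)=\alpha z(N)+W,\qquad c_i(z)=2\alpha z(N)+\tfrac12z(B_i)+2Di\quad(1\le i\le r).$$
Let $\zeta_0,\dots,\zeta_r$ be independent and uniform on $[0,D]$, and set
$$G(z)=\mathbb E_\zeta\min_{0\le i\le r}\big(c_i(z)+\zeta_i\big),\qquad f(S)=G(\mathbf 1_S)-G(0).$$

**The function is in the class.** Every coefficient of $z$ in every $c_i$ lies in $[\alpha,1]$. Hence $\alpha\le f_S(a)\le1$ for $a\notin S$, and $h(S)=|S|$ is a witness.

The function $G$ is concave. Its derivative $\partial_aG(z)$ is the expected coefficient of $z_a$ in the almost surely unique minimizing term. Changing $z_a$ by at most one changes the law of $(c_i(z)+\zeta_i)_i$ by at most $(r+1)/D$ in total variation. For large $n$, this is at most $(1-\gamma)\alpha$. Thus, for $a\notin S$,
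$$f_S(a)\ge\partial_aG(\mathbf 1_S)-(1-\gamma)\alpha\ge\gamma\,\partial_aG(\mathbf 1_S).$$
Concavity gives $f_S(A)\le\sum_{a\in A\setminus S}\partial_aG(\mathbf 1_S)$, so $f$ is $\gamma$-weakly submodular.

**Each round reveals one set.** Let $G^t$ be defined like $G$, with the minimum restricted to $i\le t$. It depends only on $B_1,\dots,B_t$. We have $G(\mathbf 1_S)=G^t(\mathbf 1_S)$ in each of two cases:

- If $|S|\ge W/\alpha$, the term $i=0$ attains the minimum.
- If $|S\cap B_t|\le2D$, then $c_t(\mathbf 1_S)+\zeta_t\le2\alpha|S|+2D(t+1)$, which is at most $c_i(\mathbf 1_S)$ for every $i>t$.

Fix the algorithm's random bits, and regard its output as a query in round $r$. Consider the run in which round $t$ is answered using $G^t$. The value $G(0)$ does not depend on the hidden sets, so the queries of round $t$ are determined by $B_1,\dots,B_{t-1}$. Conditioned on these sets, a query with $|S|<W/\alpha$ satisfies
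$$\Pr\big[|S\cap B_t|>2D\big]\le\Big(\frac{2W|S|}{n-k}\Big)^{2D}\le2^{-2D},$$
because $W^2/\alpha=O(n^{4/5})$.

By a union bound, with probability $1-n^{-\omega(1)}$ this run coincides with the true run and its output $S$ has $|S\cap B_r|\le2D$. In that event,
$$f(S)\le2\alpha k+2D(r+1)\le5\alpha rW.$$
On the other hand, $f(B_1\cup\dots\cup B_r)\ge W-3D\ge0.9W$. The expected ratio is therefore at most $10\alpha r$ for some choice of the hidden sets. ∎
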